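# LAYERWISE NORMALIZED GRADIENT DESCENT WITH RANDOM HEAD RESETS COMPETES WITH UNIFORM RATIONAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalizing the features and resetting the linear head is known to raise feature-target alignment over short horizons. We ask how good the learned features eventually become. We study a layerwise variant in which each block trains a new linear layer and a freshly randomized head for a random number of steps, and then normalizes each example's features.

Take any $p$ initial features, any input distribution, and real labels with bounded fourth moment and noise of constant variance, encoded on the unit circle. Suppose the target is uniformly within $\delta$ of a *ratio* of two linear combinations of the initial features, with positive denominator. We prove that the expected squared $L^2$ error at a random block is at most $\delta^2+O(\alpha)$. The sample size is polynomial in $p$ and $1/\alpha$. The number of steps is also polynomial in these quantities, and is logarithmic in the inverse size of the denominator. The polynomials have high degree.

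With polynomial initial features, under the same label assumptions, the method learns ReLU networks of fixed width, depth and weight scale under every distribution on the unit ball. It takes time linear in the input dimension and quasi-polynomial in $1/\alpha$, whereas any fixed feature map needs dimension exponential in a power of $1/\alpha$.

## 1 INTRODUCTION

A linear head on a fixed feature map can only produce functions in the span of the features. The distance from the target to this span, called the misspecified risk, is therefore a floor for kernel methods. A theory of representation learning should say how far below this floor training can go, and at what cost.

Anonymous (2026) study gradient descent with normalized features and a head that is periodically reset to zero. They prove that, for small enough step sizes, a feature-target alignment $Q$ increases over any fixed number of steps. In a full-matrix model, the misspecified risk also decreases. These results are local, since their proofs keep the features near the starting point. The authors leave open the long-term quality of the features and the relation between alignment and generalization.

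We address both questions for a layerwise variant of their method, and find that training competes with *ratios* of functions in the initial span. This is a much larger class. Polynomials of degree $J$ approximate $|t|$ on $[-1,1]$ only to order $1/J$, while ratios of polynomials of comparable degree reach $3e^{-\sqrt J}$ (Newman, 1964). We show that gradient descent attains this approximation power from noisy samples, in polynomial time, under an arbitrary input distribution.

### 1.1 Related Work

**Alignment and resets.** Kernel-target alignment is a classical criterion for kernel learning (Cortes et al., 2012). Re-initialization has been studied empirically by Zaidi et al. (2022), and layerwise training with disposable heads by Belilovsky et al. (2019). The closest theory is that of Anonymous (2026). Our expansion of one block is a discrete form of the conservation law for linear networks (Arora et al., 2018).

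**Rescaling and noisy halfspaces.** The closest algorithmic ancestor is the rescaled perceptron of Dunagan & Vempala (2008). It starts from a random vector, stretches space along an approximate solution, renormalizes the data, and restarts. Halfspaces are efficiently learnable under random label noise (Blum et al., 1998) and, up to the noise bound, under Massart noise (Diakonikolas et al., 2019). Later algorithms use Forster transforms (Diakonikolas et al., 2021) or inverse-margin weights (Chandrasekaran et al., 2025). Halfspaces are the one-output case of our framework. Our potential is in the spirit of multiplicative weights (Freund & Schapire, 1997).

**Rational functions in learning.** Fitting rational functions by reweighted least squares goes back to Sanathanan & Koerner (1963). Building on Beigel et al. (1995), Klivans & Servedio (2008) combine rational approximation with random projection to learn noiseless intersections of halfspaces with a margin. Telgarsky (2017) approximates ReLU networks by rational functions. Corollary 4.2 uses both ideas. With noiseless labels, one can threshold the label and solve a linear program. Additive noise blocks this reduction, because thresholded labels can be flipped with probability arbitrarily close to $1/2$.

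**Distribution-free learning of networks.** A single monotone Lipschitz neuron is learnable in polynomial time (Kakade et al., 2011). For ReLU networks of fixed size with noisy labels, the best bounds we know that are polynomial in the dimension are exponential in a power of the inverse accuracy (Goel et al., 2017). Those bounds allow arbitrary labels, which ours do not. Separations between learned and fixed features appear in Yehudai & Shamir (2019), Daniely & Malach (2020) and, in the distribution-free setting, Barzilai (2026). Specially constructed networks can emulate any statistical query algorithm (Abbe et al., 2021), provided that such an algorithm is already available.

### 1.2 Our contributions

**A global oracle inequality.** For unit-vector labels, the expected risk at a random block is at most the worst-case conditional risk of any normalized linear predictor, plus $O(\varepsilon)$ (Theorem 3.2). For real labels with bounded fourth moment, this yields the same comparison with rational functions of the initial features (Theorem 4.1). The conditioning of the comparator enters the number of steps logarithmically and does not enter the sample size. We know of no earlier polynomial-time guarantee of this kind for noisy rational regression, by any algorithm.

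**Quasi-polynomial learning of ReLU networks.** For networks of fixed width, depth and weight scale, with noise of constant variance, the dependence on the accuracy drops from exponential to quasi-polynomial (Corollary 4.2).

**Alignment and generalization.** For binary labels with a constant flip rate and an arbitrary decision boundary, the block-averaged alignment gap and excess risk agree up to a constant factor and an additive $O(\varepsilon)$ (Theorem 3.4).

**Both ingredients are needed.** Without per-example normalization, the method cannot leave the initial span. If the head is kept or reset to zero, the method can need exponentially more steps at the same step sizes (Section 5).

## 2 PRELIMINARIES

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. For functions, $\|\cdot\|$ is the $L^2$ norm. The letters $C,c$ and the symbol $O(\cdot)$ refer to absolute constants. Running times count exact arithmetic operations.

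Let $x$ have an arbitrary distribution $\rho_X$, and let $\psi(x)\in\mathbb R^p\setminus\{0\}$ be a frozen feature map. Until Section 4, the label $Y$ is a unit vector in $\mathbb R^q$. Put
$$F^*(x)=\mathbb E[Y\mid x],\qquad \mathcal R(F)=\mathbb E|Y-F(x)|^2 .$$
For an invertible $p\times p$ matrix $W$, define
$$\Phi_W(x)=\frac{W\psi(x)}{|W\psi(x)|},\qquad \Sigma_W=\mathbb E[\Phi_W\Phi_W^\top],\qquad \mu_W=\mathbb E[\Phi_WY^\top].$$
Then $\operatorname{tr}\Sigma_W=1$ and $\|\mu_W\|_F\le1$.

### 2.1 Feature-Target Alignment

We extend the alignment of Anonymous (2026) to vector labels by setting
$$Q(W)=\frac{\|\mu_W\|_F^2}{\|\Sigma_W\|_F},\qquad Q_{\max}=\big\|\mathbb E[F^*F^{*\top}]\big\|_F .$$
By Cauchy–Schwarz, no feature map has alignment above $Q_{\max}$. The feature map $F^*$ attains this value.

### 2.2 Comparators

For $Z\in\mathbb R^{q\times p}$, let $g_Z(x)=Z\psi(x)/|Z\psi(x)|$.

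**Definition 2.1.** Let $m\in[0,1]$ and $\Lambda\ge1$. A nonzero matrix $Z$ is an *$(m,\Lambda,\xi)$-comparator* if
$$\mathbb E\log\frac{\|Z\|_F\,|\psi(x)|}{|Z\psi(x)|}\le\Lambda
\qquad\text{and}\qquad
\mathbb P\big(\langle F^*(x),g_Z(x)\rangle<m\big)\le\xi .$$

For $m>0$, the inequality $\langle F^*(x),g_Z(x)\rangle\ge m$ says exactly that the predictor $mg_Z$ has conditional risk at most $1-m^2$ at $x$. When $q=1$, the function $g_Z$ is a halfspace, and a normalized margin $\gamma\le 1/e$ allows $\Lambda=\log(1/\gamma)$.

## 3 LAYERWISE FEATURE LEARNING WITH RANDOM RESETS

### 3.1 Learning Algorithm

Each block trains a layer $A\in\mathbb R^{p\times p}$ and a head $\beta\in\mathbb R^{p\times q}$ on the loss
$$\widehat L_W(A,\beta)=\tfrac12\,\widehat{\mathbb E}\,\big|Y-\beta^\top A\Phi_W(x)\big|^2 ,$$
where $\widehat{\mathbb E}$ is either the population mean or a sample mean.

**Algorithm 1** (Layerwise normalized gradient descent with random resets). Set $W_1=I$. For $k=1,\dots,K$:

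1. Set $A_0=I$. Draw $\beta_0$ with independent uniform $\pm s$ entries. Independently, draw $N$ uniformly from $\{0,\dots,T-1\}$.
2. For $t=0,\dots,N-1$, update
$$\beta_{t+1}=\beta_t-\eta_1\nabla_\beta\widehat L_{W_k}(A_t,\beta_t),\qquad A_{t+1}=A_t-\eta_2\nabla_A\widehat L_{W_k}(A_t,\beta_{t+1}).$$
3. Record the predictor $F_k=\beta_N^\top A_N\Phi_{W_k}$, and set $W_{k+1}=A_NW_k$.

Since $\Phi_{W_{k+1}}=A_N\Phi_{W_k}/|A_N\Phi_{W_k}|$, this is greedy training of a deep network that alternates linear layers with normalization.

The method differs from that of Anonymous (2026) in four ways: it normalizes each example separately, it trains a new layer in each block, it resets to a random head, and it randomizes the block length. Our theorems concern this variant only.

Let $\varepsilon$ be the reciprocal of an integer and smaller than a suitable absolute constant. We use
$$s^2=\frac{16}{\varepsilon^3},\qquad \tau=\frac{16\,pq}{\varepsilon^4},\qquad \eta_1=\tau^{-3},\qquad \eta_2=\tau^{-9},\qquad T=\tau^4. \tag{1}$$
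Write $h=\eta_2/\eta_1=\tau^{-6}$. We have not optimized these exponents. For a quantity $X_k$ attached to block $k$, let
$$\operatorname{Avg}X_k=\frac1K\sum_{k=1}^K\mathbb E_{\rm resets}X_k .$$
This is its expected value at a uniformly random block.

**Why normalize each example?** The following heuristic guides the proof. Suppose that $F_k$ is an exact least-squares fit. Up to a common factor, a block multiplies $|W\psi(x)|^2$ by about $1+h|F_k(x)|^2$. Now weight each input by $|Z\psi(x)|/|W\psi(x)|$. The normal equations force the weighted mean of $|F_k|^2$ to be at least $m^2$.

The arithmetic mean of the weights therefore decays at rate at least $hm^2/2$. Their geometric mean decays at rate $h\|F_k\|^2/2$. The arithmetic mean cannot fall below the geometric mean, so $\|F_k\|^2$ is at least about $m^2$ on average. The risk of a least-squares fit is $1-\|F_k\|^2$.

**Why reset at random?** A short run of gradient descent cannot fit directions of very small variance. A random head stays untouched in those directions and decays in the others. The new layer shrinks the directions in which the head decays, and so magnifies the ones that could not yet be fitted.

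### 3.2 Population-Level Analysis

The updates depend on the data only through the moments $\widehat\mu_W$ and $\widehat\Sigma_W$ computed under $\widehat{\mathbb E}$.

**Assumption 3.1** (Moment accuracy). For every invertible $W$, we have $\|\widehat\mu_W-\mu_W\|_F\le\tau^{-4}$ and $\|\widehat\Sigma_W-\Sigma_W\|_{\rm op}\le\tau^{-4}$.

Population gradients satisfy this assumption trivially.

**Theorem 3.2** (Global oracle inequality). *Run Algorithm 1 with the parameters (1), under Assumption 3.1. If an $(m,\Lambda,1/\tau)$-comparator exists and $K\ge\Lambda\tau^6/\varepsilon$, then*
$$\operatorname{Avg}\mathcal R(F_k)\le1-m^2+C\varepsilon .$$

The algorithm does not need to know $Z$ or $m$.

**Remark 3.3** (The worst case over inputs). The benchmark is the comparator's largest conditional risk, outside a set of small probability. One should not expect to replace it by the mean risk. For $q=1$, that would learn halfspaces to error $O({\rm OPT})+O(\varepsilon)$. Nasser & Tiegel (2022) rule out such a guarantee for efficient statistical query learners of general halfspaces, even under Massart noise.

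The next result needs no comparator.

**Theorem 3.4** (Alignment gap and excess risk). *Run Algorithm 1 with the parameters (1) and $K\ge\tau^6/\varepsilon$, under Assumption 3.1. Let*
$$\mathcal G=\operatorname{Avg}\,(Q_{\max}-Q(W_k)),\qquad \mathcal E=\operatorname{Avg}\|F_k-F^*\|^2 .$$

*(i) If $|F^*(x)|$ is almost surely a positive constant, then $\mathcal G\le C\sqrt q\,(\mathcal E+\varepsilon)$.*

*(ii) If $q=1$, then $\mathcal E\le\mathcal G+C\varepsilon$.*

Both parts apply to binary labels with a constant flip rate below $1/2$. If $F^*=mg_Z$ with $m>0$, and $K$ is as in Theorem 3.2, the two theorems give $\mathcal E=O(\varepsilon)$ and $\mathcal G=O(\sqrt q\,\varepsilon)$. In that case the alignment approaches its maximum over all feature maps.

### 3.3 Sample-Level Analysis

A single sample can be reused in every block.

**Theorem 3.5** (Sample size). *Let $\widehat{\mathbb E}$ be the mean over $n\ge C\tau^{10}\log(2/\delta_0)$ independent examples, where $\delta_0\in(0,1)$. Then Assumption 3.1 holds with probability at least $1-\delta_0$.*

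The required sample size does not depend on $\Lambda$ or on the depth $K$.

## 4 SPECIAL CASE: REAL-VALUED REGRESSION

Let $y$ be real, with $f^*(x)=\mathbb E[y\mid x]$. Let $\alpha$ be the reciprocal of a sufficiently large integer. We append a constant to the label and normalize it:
$$Y=\iota(y):=\frac{(\alpha y,\,1)}{\sqrt{1+\alpha^2y^2}} .$$
Run Algorithm 1 with $q=2$ and $\varepsilon=\alpha^3$ in (1). Let $\widehat f_k$ be the first coordinate of $F_k$ divided by $\alpha$.

**Theorem 4.1** (Competing with rational functions). *Suppose that $\mathbb Ey^4\le1$ and Assumption 3.1 holds. Let*
$$r(x)=\frac{\langle z_1,\psi(x)\rangle}{\langle z_2,\psi(x)\rangle},\qquad |z_1|^2+|z_2|^2=1,$$
*have an almost surely positive denominator, with $\mathbb E\log\big(|\psi|/\langle z_2,\psi\rangle\big)\le\Lambda$ for some $\Lambda\ge1$. Let $K\ge\Lambda\tau^6/\varepsilon$.*

*If $\mathbb E[(y-r(x))^2\mid x]\le\omega\le2$ outside a set of probability at most $1/\tau$, then*
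$$\operatorname{Avg}\,\mathbb E\big(y-\widehat f_k(x)\big)^2\le\omega+C\alpha .$$

*In particular, if $\operatorname{Var}(y\mid x)$ is constant and $|f^*-r|\le\delta\le1$ outside such a set, then*
$$\operatorname{Avg}\|\widehat f_k-f^*\|^2\le\delta^2+C\alpha .$$

Each $\widehat f_k$ is linear in $\Phi_{W_k}$. Hence the last bound also controls the average misspecified risk of the learned features.

For an application, let $\mathcal N(M,L,B)$, with $B\ge1$, be the following class of ReLU networks on the Euclidean unit ball. There are $L$ hidden layers of width $M$, and the output is $B$ times an affine function of the last hidden layer. Every unit, including the output unit, has weights $w$ and bias $b$ with $\|w\|+|b|\le1$. Here the norm is Euclidean in the first layer and $\ell^1$ afterwards. Any ReLU network takes this form after rescaling.

**Corollary 4.2** (ReLU networks). *Let $\rho_X$ be any distribution on the unit ball of $\mathbb R^d$. Suppose that $f^*\in\mathcal N(M,L,B)$, that $\operatorname{Var}(y\mid x)$ is constant, and that $\mathbb Ey^4\le1$. Put*
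$$J=\lceil\log^2(16BL/\alpha)\rceil,\qquad D=(M(J+1))^L .$$
*There is a random feature map $\psi$, independent of the data distribution, for which Algorithm 1 achieves $\operatorname{Avg}\|\widehat f_k-f^*\|^2\le C\alpha$ with probability at least $1-\alpha$ over $\psi$ and the sample. It uses $(DB/\alpha)^{O(D)}$ examples and $d\,(DB/\alpha)^{O(D)}$ operations.*

The map $\psi$ consists of monomials in a random projection of $x$. For fixed $M$ and $L$, the running time is $d\cdot\exp\big(C_{M,L}\log^{2L+1}(B/\alpha)\big)$.

## 5 PROVABLE ABLATIONS

**Removing per-example normalization.** With no normalization, or with a single scalar normalizer, every predictor of Algorithm 1 stays in the span of $\psi$. The following bound, a version of the arguments of Yehudai & Shamir (2019) and Daniely & Malach (2020), shows that Corollary 4.2 then fails.

**Proposition 5.1.** *Let $0<\alpha\le1/324$ and $d=\lfloor(324\alpha)^{-1/4}\rfloor$. There is a distribution on the unit ball of $\mathbb R^d$ with the following property. Suppose that a possibly random subspace $V\subset L^2$ of dimension at most $p$ satisfies $\mathbb E\operatorname{dist}(g,V)^2\le\alpha$ for every neuron $g=\operatorname{ReLU}(\langle w,\cdot\rangle+b)$ with $|w|+|b|\le1$. Then $p\ge\frac34\,2^d$.*

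**Removing the random reset.** Let $Y$ and $\sigma$ be independent uniform signs, and let $\psi=(\sigma\sqrt{1-\gamma^2},\,\gamma Y)$ for a small $\gamma>0$. Theorem 3.2 applies with $m=1$. For fixed $\varepsilon$, it gives risk $O(\varepsilon)$ after a number of steps proportional to $\log(1/\gamma)$.

**Proposition 5.2.** *There is an absolute $c_0>0$ such that the following holds on this distribution. Start from a head of norm at most $R$, where $R\ge1$. At each later block, either keep the head or set it to zero. Use arbitrary block lengths and population gradients, with $\eta_1\le c_0$ and $\eta_2R^2\le c_0\eta_1$. Then every predictor produced in the first $c_0/\gamma$ steps has risk at least $1-CR\gamma$.*

The step sizes in (1) meet these conditions with $R=\sqrt\tau$.

## 6 CONCLUSION

Layerwise gradient descent with per-example normalization and random head resets competes with uniform rational approximation over the initial features. For noise of constant variance, this gives a global bound on the excess risk under an arbitrary input distribution.

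Three limitations remain. The polynomial bounds have high degree. The layers are trained one at a time. When the noise variance depends on the input, the risk bound is governed by the largest variance and need not reach the Bayes risk.

## A PROOFS

### A.1 Analysis of One Block

Fix $W$ and drop it from the notation. Let $\mathbb E_0$ denote expectation over this block's $(\beta_0,N)$. By (1),
$$\eta_1T=\tau,\qquad \mathbb E_0\beta_0\beta_0^\top=s^2qI,\qquad \|\beta_0\|_F^2=s^2pq=\varepsilon\tau .$$
We compare the head with the *reference path*
$$b_0=\beta_0,\qquad b_{t+1}=b_t+\eta_1(\mu-\Sigma b_t).$$
With $P=I-\eta_1\Sigma$, which satisfies $0\preceq P\preceq I$, we have
$$b_t=\bar b_t+P^t\beta_0,\qquad \bar b_t=\eta_1\sum_{j<t}P^j\mu .$$
Define $S=\mathbb E_0\|b_N^\top\Phi\|^2$.

**Lemma A.1** (Reference path). *For $t\le T$, we have $\|b_t\|_F\le2\sqrt\tau$. Moreover, $\mathbb E_0\|(P^N\beta_0)^\top\Phi\|^2\le\varepsilon$ and*
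$$\mathbb E_0\mathcal R(b_N^\top\Phi)\le1-S+2\varepsilon. \tag{2}$$
*In particular, $S\le1+2\varepsilon$.*

*Proof.* The path $\bar b_t$ is gradient descent from zero on $b\mapsto\frac12\mathcal R(b^\top\Phi)$. This function is nonnegative and 1-smooth, with initial value $1/2$. Each step lowers it by at least $\|\bar b_{t+1}-\bar b_t\|_F^2/(2\eta_1)$, so the squared increments sum to at most $\eta_1$. Cauchy–Schwarz gives $\|\bar b_t\|_F^2\le t\eta_1\le\tau$, and the first claim follows.

Each eigenvalue $\lambda$ of $\Sigma$ satisfies $\sum_{t\ge0}\lambda(1-\eta_1\lambda)^{2t}\le1/\eta_1$. Therefore
$$\mathbb E_0\|(P^N\beta_0)^\top\Phi\|^2=\frac{s^2q}{T}\sum_{t<T}\operatorname{tr}(\Sigma P^{2t})\le\frac{s^2pq}{\tau}=\varepsilon .$$

Finally, $\mu-\Sigma\bar b_t=P^t\mu$, so
$$\langle\bar b_t,\mu-\Sigma\bar b_t\rangle=\eta_1\sum_{j<t}\operatorname{tr}(\mu^\top P^{j+t}\mu)\ge0 .$$
Since $\beta_0$ is centered and independent of $N$, this gives $\mathbb E_0\langle b_N,\mu\rangle\ge\mathbb E_0\|\bar b_N^\top\Phi\|^2\ge S-\varepsilon$. Substituting into $\mathbb E_0\mathcal R(b_N^\top\Phi)=1-2\mathbb E_0\langle b_N,\mu\rangle+S$ proves (2). □

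**Lemma A.2** (Block expansion). *Let $G=b_Nb_N^\top-\beta_0\beta_0^\top$, so that $\|G\|_{\rm op}\le5\tau$. Under Assumption 3.1, $A_N$ is invertible, and for every outcome of the reset,*
$$A_N^\top A_N=I+hG+O(h/\tau),\qquad A_N^\top\beta_N=b_N+O(\tau^{-5/2}). \tag{3}$$
*The errors are in operator norm and Frobenius norm, respectively.*

*Proof.* The updates are
$$\beta_{t+1}=\beta_t+\eta_1A_t(\widehat\mu-\widehat\Sigma A_t^\top\beta_t),\qquad A_{t+1}=A_t+\eta_2\beta_{t+1}(\widehat\mu-\widehat\Sigma A_t^\top\beta_{t+1})^\top .$$
We show by induction that $\|\beta_t\|_F\le3\sqrt\tau$ and $\|A_t-I\|_{\rm op}\le21\tau^{-4}$. Both hold at $t=0$. Suppose they hold up to time $t$. For $j\le t$,
$$\beta_{j+1}-b_{j+1}=P(\beta_j-b_j)+\eta_1\big[(A_j\widehat\mu-\mu)-(A_j\widehat\Sigma A_j^\top-\Sigma)\beta_j\big].$$
The bracket is $O(\tau^{-7/2})$. Summing over at most $T$ steps gives
$$\|\beta_{t+1}-b_{t+1}\|_F=O(\tau^{-5/2}). \tag{4}$$
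Hence $\|\beta_{t+1}\|_F\le3\sqrt\tau$, because $\tau$ is large. Each increment of $A$ so far has norm at most $\eta_2\cdot3\sqrt\tau\cdot7\sqrt\tau$. Thus $\|A_{t+1}-I\|_{\rm op}\le21\tau\eta_2T=21\tau^{-4}$. This closes the induction, and it proves invertibility and the second part of (3).

Put $c_t=(b_t+b_{t+1})/2$ and $g_t=\mu-\Sigma b_t$. Both are $O(\sqrt\tau)$, and $b_{t+1}-b_t=O(\tau^{-5/2})$. By (4) and Assumption 3.1,
$$\beta_{t+1}=c_t+O(\tau^{-5/2}),\qquad \widehat\mu-\widehat\Sigma A_t^\top\beta_{t+1}=g_t+O(\tau^{-5/2}).$$
Hence $A_{t+1}-A_t=\eta_2\big(c_tg_t^\top+O(\tau^{-2})\big)$. We also have the exact identity
$$\eta_1(c_tg_t^\top+g_tc_t^\top)=b_{t+1}b_{t+1}^\top-b_tb_t^\top .$$
Summing over $t<N$ gives $A_N+A_N^\top-2I=hG+O(h/\tau)$. The remaining term $(A_N-I)^\top(A_N-I)$ is $O(\tau^{-8})=O(h/\tau)$. □

By (3), the risks of $F_k$ and $b_N^\top\Phi$ differ by $O(\tau^{-2})$. Also $h^2\|G\|_{\rm op}^2=O(h/\tau)$, so the second-order terms in the expansions below are absorbed in $O(h/\tau)$.

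### A.2 Proof of Theorem 3.2

Let $Z$ be the comparator. Express it in the current coordinates by setting
$$\widehat Z=\frac{ZW^{-1}}{\|ZW^{-1}\|_F},\qquad u(x)=|\widehat Z\Phi(x)|=\frac{|Z\psi(x)|}{\|ZW^{-1}\|_F\,|W\psi(x)|}.$$
Then $0<u\le1$ almost surely, and $\widehat Z\Phi=u\,g_Z$. Let $a=\mathbb Eu$, and let $\nu$ be the probability measure with density $u/a$ with respect to $\rho_X$.

The next lemma replaces the normal equations used in the heuristic. It holds however ill-conditioned $\Sigma$ is.

**Lemma A.3** (Head inequality). *For every invertible $W$,*
$$\mathcal J:=\mathbb E_0\Big[\mathbb E_\nu|b_N^\top\Phi|^2+\varepsilon\|\widehat Zb_N\|_F^2\Big]\ge m^2-3\varepsilon .$$

*Proof.* Since $\beta_0$ is centered and independent of $N$,
$$\mathcal J\ge\frac1T\sum_{t<T}\Big(\mathbb E_\nu|\bar b_t^\top\Phi|^2+\varepsilon\|\widehat Z\bar b_t\|_F^2+\varepsilon s^2q\|\widehat ZP^t\|_F^2\Big). \tag{5}$$

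**Case 1: $a\tau\le2\sqrt q/\varepsilon^2$.** We have $\operatorname{tr}(\widehat Z\Sigma\widehat Z^\top)=\mathbb Eu^2\le a$ and $P^t\succeq I-t\eta_1\Sigma$. For $t\le\varepsilon^2T/(4\sqrt q)$, it follows that
$$\|\widehat ZP^t\|_F\ge\operatorname{tr}(\widehat ZP^t\widehat Z^\top)\ge1-t\eta_1a\ge\tfrac12 .$$
These indices form at least an $\varepsilon^2/(4\sqrt q)$ fraction of $\{0,\dots,T-1\}$. The last term of (5) therefore gives
$$\mathcal J\ge\varepsilon s^2q\cdot\frac14\cdot\frac{\varepsilon^2}{4\sqrt q}=\sqrt q\ge m^2 .$$

**Case 2: $a\tau>2\sqrt q/\varepsilon^2$.** If the middle term of (5) averages at least 1, we are done. Otherwise $\sum_{t<T}\|\widehat Z\bar b_t\|_F^2<T/\varepsilon$. Then one of the last $\varepsilon T$ indices, say $t_*\ge(1-\varepsilon)T$, satisfies $\|\widehat Z\bar b_{t_*}\|_F\le1/\varepsilon$.

Put $\zeta_t=\operatorname{tr}(\widehat Z\bar b_t)$ and $\phi_t=\mathbb E_\nu\langle g_Z,\bar b_t^\top\Phi\rangle$. Then $\zeta_0=0$ and $\zeta_{t_*}\le\sqrt q/\varepsilon$. The comparator property and $u\le1$ give
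$$\mathbb E\big[u\langle Y,g_Z\rangle\big]\ge ma-2/\tau\ge a(m-\varepsilon^2).$$
Consequently,
$$\zeta_{t+1}-\zeta_t=\eta_1\mathbb E\big[u\langle Y-\bar b_t^\top\Phi,\,g_Z\rangle\big]\ge\eta_1a\,(m-\varepsilon^2-\phi_t).$$
Summing over $t<t_*$, and using $\varepsilon\le1/4$, we obtain
$$\frac1{t_*}\sum_{t<t_*}\phi_t\ge m-\varepsilon^2-\frac{\sqrt q/\varepsilon}{(1-\varepsilon)a\tau}\ge m-\varepsilon^2-\frac{\varepsilon}{2(1-\varepsilon)}\ge m-\varepsilon .$$
Since $\mathbb E_\nu|\bar b_t^\top\Phi|^2\ge\phi_t^2$, the first term of (5) and Jensen's inequality give
$$\mathcal J\ge(1-\varepsilon)(m-\varepsilon)_+^2\ge m^2-3\varepsilon. \qquad\square$$

*Proof of Theorem 3.2.* Define the potential
$$V(W)=\log\mathbb Eu-(1+\varepsilon)\,\mathbb E\log u .$$
It is finite for every invertible $W$, by the first condition in Definition 2.1. Jensen's inequality and $u\le1$ give $V\ge0$. At the start, $V(I)\le2\Lambda$.

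We compute its change over one block. When $W$ is replaced by $A_NW$, the function $u$ becomes
$$u^+=\frac{u}{|A_N\Phi|\;\|\widehat ZA_N^{-1}\|_F}.$$
Here $|A_N\Phi|^2=\Phi^\top A_N^\top A_N\Phi$ and $\|\widehat ZA_N^{-1}\|_F^2=\operatorname{tr}\big(\widehat Z(A_N^\top A_N)^{-1}\widehat Z^\top\big)$. By (3), uniformly in $x$,
$$\log\frac{u^+}{u}=\frac h2\Big(\operatorname{tr}(\widehat ZG\widehat Z^\top)-\Phi^\top G\Phi\Big)+O(h/\tau).$$
Since $\mathbb Eu^+/\mathbb Eu=\mathbb E_\nu[u^+/u]$, this gives
$$V(A_NW)-V(W)=\frac h2\,\mathcal L(G)+O(h/\tau),$$
where
$$\mathcal L(G)=(1+\varepsilon)\operatorname{tr}(G\Sigma)-\mathbb E_\nu[\Phi^\top G\Phi]-\varepsilon\operatorname{tr}(\widehat ZG\widehat Z^\top).$$

The linear functional $\mathcal L$ does not depend on the reset, and $\mathcal L(I)=0$. The term $\beta_0\beta_0^\top$ in $G$ therefore contributes nothing in expectation. Lemmas A.3 and A.1 yield
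$$\mathbb E_0\mathcal L(G)=(1+\varepsilon)S-\mathcal J\le S-m^2+C\varepsilon\le1-m^2-\mathbb E_0\mathcal R(F_k)+C\varepsilon .$$
Summing over the blocks and using $1/\tau\le\varepsilon$,
$$-2\Lambda\le\mathbb E_{\rm resets}V(W_{K+1})-V(I)\le\frac{hK}{2}\Big(1-m^2-\operatorname{Avg}\mathcal R(F_k)+C\varepsilon\Big).$$
Since $hK\ge\Lambda/\varepsilon$, the theorem follows. □

### A.3 Proof of Theorem 3.4

**Part (i).** Let $|F^*|=m_0$. A prime denotes evaluation at an independent input $x'$. Define
$$\kappa=\langle\Phi,\Phi'\rangle,\qquad \kappa^*=\langle F^*,F^{*\prime}\rangle/m_0^2,\qquad \Delta=\|\kappa-\kappa^*\|^2\le4 .$$
By (3), one block changes $\kappa$ by $h\Gamma(G)+O(h/\tau)$, where
$$\Gamma(G)=\Phi^\top G\Phi'-\tfrac12\kappa\,\big(\Phi^\top G\Phi+\Phi'^\top G\Phi'\big).$$
Since $\Gamma(I)=0$, the new value $\Delta^+$ satisfies
$$\mathbb E_0\Delta^+-\Delta=2h\,\mathbb E_0\big\langle\kappa-\kappa^*,\,\Gamma(b_Nb_N^\top)\big\rangle+O(h/\tau).$$

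Write $b_N^\top\Phi=F^*+e$. Expanding gives $\Gamma(b_Nb_N^\top)=m_0^2(\kappa^*-\kappa)+\varrho$, with
$$|\varrho|\le2m_0(|e|+|e'|)+|e|^2+|e'|^2 .$$
Using Cauchy–Schwarz and $|\kappa-\kappa^*|\le2$,
$$\langle\kappa-\kappa^*,\varrho\rangle\le4m_0\sqrt\Delta\,\|e\|+4\|e\|^2\le\tfrac12m_0^2\Delta+12\|e\|^2 .$$
Hence
$$\mathbb E_0\Delta^+-\Delta\le h\big(-m_0^2\Delta+24\,\mathbb E_0\|e\|^2+C/\tau\big).$$
Summing over the blocks and using $hK\ge1/\varepsilon$ gives $m_0^2\operatorname{Avg}\Delta_k\le24\mathcal E+C\varepsilon$.

Let $\vartheta\in[0,\pi/2]$ be the angle between the positive semidefinite kernels $\kappa$ and $\kappa^*$. Then $Q=Q_{\max}\cos\vartheta$, $Q_{\max}=m_0^2\|\kappa^*\|$ and $\sin^2\vartheta\le\Delta/\|\kappa^*\|^2$. Moreover $\|\kappa^*\|\ge q^{-1/2}$, since it is the Frobenius norm of a $q\times q$ matrix of trace one. Therefore
$$Q_{\max}-Q\le Q_{\max}\sin^2\vartheta\le\sqrt q\,m_0^2\Delta ,$$
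which proves (i).

**Part (ii).** Let $\mathcal K$ be the integral operator with kernel $\kappa$, and let $H=\|\Sigma\|_F\ge p^{-1/2}$. The spectrum of $\mathcal K$ lies in $[0,H]$. For $q=1$,
$$Q=\frac{\langle F^*,\mathcal KF^*\rangle}{H},\qquad Q_{\max}=\|F^*\|^2,\qquad F^*-\bar b_t^\top\Phi=(I-\eta_1\mathcal K)^tF^* .$$
For $\lambda\in[0,H]$,
$$\frac1T\sum_{t<T}(1-\eta_1\lambda)^{2t}\le\min\Big\{1,\frac1{\tau\lambda}\Big\}\le1-\frac\lambda H+\frac1{\tau H}.$$
The second inequality is immediate for $\lambda\le1/\tau$. On $[1/\tau,H]$ it follows from convexity, with equality at both endpoints.

Thus $\mathbb E_0\|F^*-\bar b_N^\top\Phi\|^2\le Q_{\max}-Q+\sqrt p/\tau$. By Lemma A.1, the random part of the head adds at most $\varepsilon$. Passing to $F_k$ adds $O(\tau^{-2})$. □

### A.4 Proof of Theorem 3.5

Consider the functions $x\mapsto\langle v,\Phi_W(x)\rangle$, with $|v|=1$ and $W$ invertible. They are bounded by 1. Put $w=W^\top v$. Whether $\langle v,\Phi_W(x)\rangle>t$ is determined by the signs of
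$$t,\qquad \langle w,\psi(x)\rangle,\qquad \psi(x)^\top ww^\top\psi(x)-t^2\,\psi(x)^\top W^\top W\psi(x).$$
As functions of $(x,t)$, these lie in fixed vector spaces of dimension $O(p^2)$. The subgraphs of the class therefore have VC dimension $O(p^2)$.

A class bounded by 1, whose subgraphs have VC dimension $V$, has Rademacher complexity $O(\sqrt{V/n})$. This follows from Theorem 2.6.7 of van der Vaart & Wellner (1996) and Dudley's entropy bound. Apply symmetrization and contraction to the maps $g\mapsto g^2$ and $g\mapsto Y_jg$, for $j\le q$. This gives
$$\mathbb E\sup_W\|\widehat\Sigma_W-\Sigma_W\|_{\rm op}+\mathbb E\sup_W\|\widehat\mu_W-\mu_W\|_F\le\frac{Cpq}{\sqrt n}.$$
Replacing one example changes each supremum by at most $2/n$. By McDiarmid's inequality, both suprema are at most $C\big(pq+\sqrt{\log(2/\delta_0)}\big)/\sqrt n$ with probability at least $1-\delta_0$. Since $pq\le\tau$, the stated sample size suffices. □

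### A.5 Proof of Theorem 4.1

Let $Z$ have rows $\alpha z_1^\top$ and $z_2^\top$. Then $g_Z=\iota(r)$, $\|Z\|_F\le1$ and $|Z\psi|\ge\langle z_2,\psi\rangle$. So the logarithmic condition in Definition 2.1 holds.

The point $\iota(y)$ lies at angle $\arctan(\alpha y)$ from $(0,1)$, so $\iota$ is $\alpha$-Lipschitz. Outside the exceptional set,
$$\langle F^*(x),g_Z(x)\rangle=1-\tfrac12\mathbb E\big[|\iota(y)-\iota(r(x))|^2\mid x\big]\ge1-\tfrac12\alpha^2\omega=:m .$$
Since $1-m^2\le\alpha^2\omega$, Theorem 3.2 gives $\operatorname{Avg}\mathcal R(F_k)\le\alpha^2\omega+C\alpha^3$.

The inequality $1-(1+t^2)^{-1/2}\le|t|$ gives $|y-Y_1/\alpha|\le\alpha y^2$. By Minkowski's inequality and $\mathbb Ey^4\le1$,
$$\Big(\operatorname{Avg}\mathbb E(y-\widehat f_k)^2\Big)^{1/2}\le\alpha+\sqrt{\omega+C\alpha}.$$
Squaring proves the first claim.

For the second claim, let $\sigma^2\le1$ be the constant conditional variance. Apply the first claim with $\omega=\sigma^2+\delta^2$, and subtract $\sigma^2$ from both sides. □

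### A.6 Proof of Corollary 4.2

**The features.** Let $d'=\lceil C_1(DB/\alpha)^3\rceil$ for a large absolute constant $C_1$. Let $\Pi\in\mathbb R^{d'\times d}$ have independent $N(0,1/d')$ entries, and set
$$\tilde x=\frac{\Pi x}{\max\{2,|\Pi x|\}} .$$
Let $\psi(x)$ list all monomials of degree at most $D$ in $\tilde x$. Then $p\le(d'+1)^D$ and $1\le|\psi|\le\sqrt p$.

**Projection.** Let $w_1,\dots,w_M$ be the first-layer weights of $f^*$. Call $x$ *good* if $|\Pi x|\le2$ and, for all $j$,
$$|\Pi w_j|\le2|w_j|,\qquad |\langle\Pi w_j,\Pi x\rangle-\langle w_j,x\rangle|\le\alpha/B .$$
By chi-squared concentration and polarization, a fixed $x$ fails to be good with probability at most $CM\exp(-cd'\alpha^2/B^2)$.

We have $\tau=32p/\alpha^{12}$ and $M\le D$, so $\log(M\tau/\alpha)=O(D\log d')$. For large $C_1$, the failure probability is therefore at most $\alpha/(2\tau)$. By Markov's inequality, with probability at least $1-\alpha/2$ over $\Pi$, the inputs that are not good have mass at most $1/\tau$. Fix such a $\Pi$.

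Replace each $w_j$ by $2\Pi w_j$ to obtain a network $g$ on $\mathbb R^{d'}$. The later layers are 1-Lipschitz in the maximum norm, so $|g(\tilde x)-f^*(x)|\le\alpha$ for good $x$. Dividing the first-layer weights and all biases by 4 shows that $g\in\mathcal N(M,L,4B)$.

**Rational approximation.** Put
$$\pi(t)=\prod_{j=0}^{J-1}\big(t+e^{-j/\sqrt J}\big),\qquad \pi_e(t)=\pi(t)+\pi(-t).$$
Newman (1964) proved that, for $J\ge5$ and $|t|\le1$,
$$\Big||t|-t\,\frac{\pi(t)-\pi(-t)}{\pi_e(t)}\Big|\le3e^{-\sqrt J}.$$
Hence the function
$$\varphi(t)=\frac{t\,\pi(t)}{(1+2e^{-\sqrt J})\,\pi_e(t)}$$
satisfies $|\varphi|\le1$ and $|\varphi-\operatorname{ReLU}|\le4e^{-\sqrt J}$ on $[-1,1]$.

Let $r$ be the network $g$ with every ReLU replaced by $\varphi$. All its preactivations $t_{\ell j}$ stay in $[-1,1]$, and $|r-g|\le16BLe^{-\sqrt J}\le\alpha$ on the unit ball. Thus $|r(\tilde x)-f^*(x)|\le2\alpha$ for good $x$.

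**Degree and denominator.** Define $v_0=1$ and
$$v_\ell=\prod_{j=1}^M v_{\ell-1}^{J+1}\,\pi_e(t_{\ell j}).$$
By induction, $v_\ell$ and its product with each output of layer $\ell$ are polynomials in $\tilde x$ of degree at most $(M(J+1))^\ell$. So $r=(v_Lr)/v_L$ is a ratio of two linear combinations of the coordinates of $\psi$.

The polynomial $\pi_e$ has only even powers, with nonnegative coefficients. On $[-1,1]$ this gives $2\pi(0)\le\pi_e\le2^{J+1}$, and so $|\log\pi_e|\le J^2$. It follows that $v_\ell>0$ and
$$|\log v_\ell|\le M(J+1)\big(|\log v_{\ell-1}|+J\big).$$
Therefore $|\log v_L|\le2JD$ and $|v_Lr|\le4Be^{2JD}$ on the unit ball.

To bound the coefficients, take a polynomial of degree at most $D$ that is bounded by $U$ on the unit ball. Expand it in products of Chebyshev polynomials on the inscribed cube $[-1/\sqrt{d'},1/\sqrt{d'}]^{d'}$. There are $p$ terms, each with coefficient at most $2^DU$ in absolute value. Each product has monomial coefficients of $\ell^1$ norm at most $(3\sqrt{d'})^D$. The monomial coefficient vector therefore has norm at most $p(6\sqrt{d'})^DU$.

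Theorem 4.1 now applies with $\delta=2\alpha$ and
$$\Lambda=O(JD+D\log d'+\log B).$$
Use Theorem 3.5 with $\delta_0=\alpha/2$. Each of $p,n,K,T$ is at most $(DB/\alpha)^{O(D)}$. Only the projection involves $d$, and its cost is linear in $d$. □

### A.7 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Let $x$ be uniform on $\{0,d^{-1/2}\}^d$. For $I\subseteq\{1,\dots,d\}$, put $t_I=d^{-1/2}\sum_{i\in I}x_i$. The parities $\chi_I=(-1)^{d\,t_I}$ are orthonormal. Linear interpolation gives
$$\chi_I=1+\sum_{j<d}c_j\operatorname{ReLU}(t_I-j/d),\qquad |c_j|\le4d .$$
The constant 1 is an admissible neuron, and each ReLU term is twice an admissible neuron. So $\chi_I$ is a combination of admissible neurons whose coefficients have absolute sum at most $9d^2$.

Minkowski's inequality gives $\mathbb E\operatorname{dist}(\chi_I,V)^2\le81d^4\alpha\le1/4$. Writing $\Pi_V$ for the orthogonal projection onto $V$, we conclude that
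$$p\ge\mathbb E\sum_I\|\Pi_V\chi_I\|^2\ge\tfrac34\,2^d. \qquad\square$$

*Proof of Proposition 5.2.* Number the steps consecutively across blocks. Let $U=AW$ and $\zeta=\beta^\top Ue_1$, where $e_1$ is the first basis vector. Starting a new block leaves $U$ unchanged, and it either preserves $\zeta$ or sets it to zero.

We show by induction that $\|U-I\|_{\rm op}\le1/10$ and $|\beta|\le10R$ during the first $c_0/\gamma$ steps. Suppose these bounds have held so far. Since $W$ is an earlier value of $U$, we have $\|A-I\|_{\rm op}\le1/4$.

Put $v=We_1/|We_1|$. Then $\Phi_W=\sigma v+O(\gamma)$, so $\mu_W=O(\gamma)$ and $\Sigma_W=vv^\top+O(\gamma)$. Consequently,
$$\mu_W-\Sigma_WA^\top\beta=-\frac{\zeta\,v}{|We_1|}+O(\gamma R).$$
Up to additive errors $O(\eta_1\gamma R)$, the head update multiplies $\zeta$ by $1-\eta_1|Av|^2$, and the layer update multiplies it by $1-\eta_2|\beta|^2$. For small $c_0$, this gives
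$$|\zeta_{t+1}|\le(1-\eta_1/2)|\zeta_t|+O(\eta_1\gamma R).$$
Summing over at most $c_0/\gamma$ steps,
$$\eta_1\sum_t|\zeta_t|\le2|\zeta_0|+O(c_0R)\le4R .$$

The gradient steps therefore move $\beta$ by at most $6R+O(c_0R)$ in total. They move $U$ by $O(\eta_2R^2/\eta_1)=O(c_0)$. For small $c_0$, this closes the induction.

Finally, throughout these steps,
$$\mathcal R(\beta^\top A\Phi_W)\ge1-2\beta^\top A\mu_W\ge1-CR\gamma. \qquad\square$$
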